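# A Short Proof of the Regret Bound for Blind Network Interdiction

Claude

*Autonomous unpublished manuscript*

***Abstract*—An attacker that does not know a network's topology can learn which node to attack by alternating between exploration and exploitation. Amuru, Buehrer and van der Schaar gave a logarithmic regret bound for such an algorithm against fixed flows. We prove their bound, with no loss in any constant, for independent rewards in $[0,1]$ and with gaps measured between expected rewards. The proof estimates one product in two ways. It uses Markov's inequality, the two-term weighted arithmetic-geometric mean (AM-GM) inequality and $1-x\le e^{-x}$, and it quotes no concentration theorem. For their feedback model and at least four nodes, we also give a short counting proof that the worst-case cost of learning is at least linear in the number of nodes.**

***Keywords*—Networks, interdiction, blind, learning, bandits, regret.**

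## I. Introduction

Choosing a node to attack in an unknown network is a multi-armed bandit problem in which the nodes are the arms. Amuru, Buehrer and van der Schaar [1] proposed a *slotted explore-exploit* algorithm for this problem. Their main guarantee [1, Theorem 1] is that, against fixed flows and for an exploration parameter $A>2/\Delta_{\min}^2$, the regret satisfies

$$
R(T)\le A|V|\Delta_{\max}\log T+|V|\Delta_{\max}+2|V|\Delta_{\max}\sum_{t=1}^{\infty}t^{-A\Delta_{\min}^2/2}. \tag{1}
$$

Here $V$ is the set of nodes, and $\Delta_{\min}$ and $\Delta_{\max}$ are the smallest positive gap and the largest gap in expected reward. The proof is deferred to an extended version of [1] that was not available to us, so we compare with the published analyses of closely related algorithms.

Vakili, Liu and Zhao [2] analyzed deterministic schedules of this kind; see also [3] for multiple agents. They count the exploration epochs, define an event on which all sample means are accurate, and bound its complement by a two-sided Chernoff-Hoeffding inequality. The shortest route to (1) that we know combines their count with [4, Proposition 1], where Bubeck, Munos and Stoltz apply Hoeffding's inequality [5] to the difference between two arms.

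Both routes leave the substance of the proof to the concentration inequality, as Remark 2 makes precise. The usual proof of that inequality introduces an exponential moment with a free parameter and bounds it by convexity. It then estimates the logarithm of that bound by a second-order Taylor argument, and finally optimizes the parameter.

We keep the count from [2] and the pairwise comparison from [4], and replace the concentration theorem by one product of linear factors. Only the convexity step and Markov's inequality remain. The moment generating function, the Taylor estimate, the optimization and the accuracy event all disappear.

The ingredients are classical. Products of linear factors are the wealth processes of Kelly [6], used for inference on bounded means in [7], and products also appear in proofs of Chernoff's bound [8]. The tail estimate that we reach is a special case of [5, Theorem 1], and the same convexity estimate occurs in the analysis of boosting [9]. We claim a simpler complete proof of (1), not a new tail inequality.

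This paper provides the following:

1) a proof of (1) from first principles, for arbitrary independent rewards in $[0,1]$;
2) a counting proof of a precise form of the linear learning limit in [1, Theorem 2], for the feedback model of [1] with $|V|\ge4$;
3) the corresponding regret bound for coordinated attackers.

Section II fixes the model. Section III treats single-node attacks and contains the main proof. Section IV treats multiple attackers, and Section V concludes.

## II. System Model and Problem Formulation

### A. Network and feedback model

A connected graph $G=(V,E)$ carries $F\ge1$ fixed flows along shortest paths, with no node serving as an endpoint of two flows. At epoch $t$ the attacker selects a node $v_t$ and stops every flow that contains it. In [1], stopping $k$ flows yields the reward

$$
\frac{\max(\min(k+\epsilon,F),0)}{F}, \tag{2}
$$

where the noise $\epsilon$ is drawn afresh, uniformly from the integers between $-\lceil F/2\rceil$ and $\lfloor F/2\rfloor$.

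For the regret bound we assume less. Each attack on $v$ returns an independent draw from some fixed distribution on $[0,1]$ with mean $\mu_v$. This includes (2) with any other noise distribution.

### B. Regret

Fix a node $v^*$ of largest mean and put $\Delta_v=\mu_{v^*}-\mu_v$. Let $\Delta_{\max}$ be the largest gap and $\Delta_{\min}$ the smallest positive gap. We assume that a positive gap exists, since otherwise there is no regret. The regret is the expected reward lost relative to always attacking $v^*$:

$$
R(T)=\sum_{v\in V}\Delta_v\sum_{t=1}^{T}\mathbf P(v_t=v). \tag{3}
$$

All logarithms are natural.

## III. Single-Node Attack – Blind Strategies and Performance Analysis

### A. The slotted explore-exploit algorithm

We restate the algorithm of [1], counting one epoch per attack.

**Algorithm 1.** Fix $A>0$ and set $\gamma=0$. At each epoch $t$ at which no exploration phase is in progress, do the following.

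- *Explore* if $\gamma<A\log t$: attack every node once, using $|V|$ consecutive epochs, and then increase $\gamma$ by one.
- *Exploit* otherwise: attack a node whose total reward over the $\gamma$ completed phases is largest, breaking ties arbitrarily.

The schedule does not depend on the rewards, so the value of $\gamma$ at each epoch is deterministic.

**Theorem 1.** *For independent rewards in $[0,1]$ as in Section II-A, every $A>0$ and every $T\ge1$, Algorithm 1 satisfies*

$$
R(T)\le\sum_{v\in V}\Delta_v\left(\lceil A\log T\rceil+\sum_{t=1}^{T}t^{-A\Delta_v^2/2}\right). \tag{4}
$$

*In particular, (1) holds, even without the factor $2$ in its last term, and its series converges when $A>2/\Delta_{\min}^2$.*

*Proof:* Fix a node $v$ with $\Delta=\Delta_v>0$. A phase that starts by epoch $T$ starts with $\gamma<A\log T$, so exploration attacks $v$ at most $\lceil A\log T\rceil$ times. By (3), it remains to show that $\mathbf P(v_t=v)\le t^{-A\Delta^2/2}$ at each exploitation epoch $t$.

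By then, $n\ge A\log t$ phases are complete. Let $z_i\in[-1,1]$ be the reward of $v$ minus that of $v^*$ in phase $i$. The $z_i$ are independent with mean $-\Delta$, and $v_t=v$ forces $s=\sum_{i=1}^n z_i\ge0$. We may assume $n\ge1$, since otherwise $t=1$. We may also assume $\Delta<1$, since otherwise $s=-n$ almost surely.

Consider the positive random variable

$$
W=\prod_{i=1}^{n}(1+\Delta z_i),\qquad \mathbf E W=(1-\Delta^2)^n .
$$

Each factor is the average of $1+\Delta$ and $1-\Delta$ with weights $(1+z_i)/2$ and $(1-z_i)/2$. Hence, by weighted AM-GM, whenever $s\ge0$ we have

$$
W\ge(1+\Delta)^{(n+s)/2}(1-\Delta)^{(n-s)/2}\ge(1-\Delta^2)^{n/2}. \tag{5}
$$

Markov's inequality now gives

$$
\mathbf P(v_t=v)\le\frac{(1-\Delta^2)^n}{(1-\Delta^2)^{n/2}}\le e^{-n\Delta^2/2}\le t^{-A\Delta^2/2}.
$$

This proves (4). To obtain (1), use $\lceil x\rceil\le x+1$ and $\Delta_{\min}\le\Delta_v\le\Delta_{\max}$ in each nonzero term. ∎

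The proof can be read as a bet. In every phase, a gambler stakes a fraction $\Delta$ of its wealth on the inferior node beating $v^*$. If that node ends up level or ahead, the gambler's wealth is at least the square root of its exponentially small expectation, so this outcome is rare. The square root arises because the comparison threshold $0$ is the midpoint of the range of $z_i$. This is why the Taylor estimate in Hoeffding's inequality is unnecessary here.

**Remark 1.** The same argument recovers the better exponent of [4]. Let $X_i$ and $X_i^*$ be the rewards of $v$ and $v^*$ in phase $i$. Form $W$ from the $2n$ independent numbers $2X_i-1$ and $1-2X_i^*$, which lie in $[-1,1]$ and have sum $2s$. The calculation in (5) gives $W\ge(1-\Delta^2)^n$ when $s\ge0$.

The two factors from one phase have positive expectations with average $1-\Delta^2$, so $\mathbf EW\le(1-\Delta^2)^{2n}$. Hence $\mathbf P(v_t=v)\le t^{-A\Delta^2}$, and $A>1/\Delta_{\min}^2$ already suffices for logarithmic regret.

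**Remark 2.** The regret bound itself implies an exponential tail estimate, so a proof that quotes such an estimate is quoting the essential step. To see this, take two nodes with gap $\Delta>0$, put $p_n=\mathbf P(z_1+\dots+z_n>0)$, and suppose that $R(T)=O(\log T)$.

At an exploitation epoch $t$ we have $A\log t\le\gamma\le\lceil A\log t\rceil$, so $\gamma=\lceil A\log t\rceil$. All but at most $2n$ epochs in $(e^{(n-1)/A},e^{n/A}]$ are therefore exploitation epochs with $\gamma=n$. Each contributes at least $\Delta p_n$ to the regret, which gives $p_n=O(ne^{-n/A})$.

By independence, $p_m^k\le p_{mk}$. Taking $k$th roots and letting $k\to\infty$ yields $p_m\le e^{-m/A}$. If (1) holds for every $A>2/\Delta^2$, it follows that $p_m\le e^{-m\Delta^2/2}$ for every $m\ge1$.

### B. Learning rates in blind scenarios

We now specialize to the feedback (2). The results of this subsection are independent of Theorem 1.

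**Lemma 1.** *Let $g(k)$ be the expectation of (2). Then $g(k+1)-g(k)\ge 1/(2F)$ for $0\le k<F$.*

*Proof:* Raising $k$ by one raises (2) by $1/F$ when $-k\le\epsilon\le F-1-k$, and leaves it unchanged otherwise. If $k\ge\lceil F/2\rceil$, this window contains every nonpositive value of $\epsilon$. Otherwise it contains every nonnegative value. In both cases its probability is at least $1/2$. ∎

**Remark 3.** The gaps in Theorem 1 are between expected rewards, as (3) requires. Clipping can make them smaller than the differences between the noiseless fractions $k/F$. For example, $F=2$ gives $g(2)-g(1)=1/3$. The estimate $\Delta_{\min}\ge1/F$ in [1, (9)] should therefore be read as a statement about the noiseless fractions. For expected rewards, Lemma 1 gives $\Delta_{\min}\ge1/(2F)$, so $A>8F^2$ always satisfies the condition for (1).

Theorem 2 of [1] states informally that a blind attacker cannot learn at a rate better than linear in $|V|$, and supports this with a five-node example. The standard argument for unstructured search proves the following precise version.

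**Theorem 2.** *Let $|V|\ge4$ and $T\ge|V|-1$, and fix $F=\lfloor|V|/2\rfloor$ disjoint source-destination pairs. Under the feedback (2), for every possibly randomized blind strategy there is a star network on $V$ in which*

- *the expected number of epochs before the optimal node is first attacked is at least $(|V|-1)/2$, and*
- *$R(T)\ge(|V|-1)/8$.*

*This holds even if the attacker knows the pairs.*

*Proof:* Write $N=|V|$. Consider a reference run of the strategy in which each endpoint stops one flow and the unpaired node, if there is one, stops none. In the star with center $h$, every leaf responds exactly as in this run, while $h$ stops all $F$ flows. Using the same noise and internal randomness, the two runs therefore coincide until $h$ is first attacked.

Let $L_h$ count the epochs $t\le N-1$ for which $h$ is absent from the first $t$ attacks of the reference run. Since $t$ attacks miss at least $N-t$ nodes,

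$$
\sum_{h\in V}L_h\ge\sum_{t=1}^{N-1}(N-t)=\frac{N(N-1)}2 .
$$

Some $h$ thus has $\mathbf EL_h\ge(N-1)/2$. In the star with center $h$, these $L_h$ epochs precede the first attack on $h$. By Lemma 1, each of them incurs a gap of at least $g(F)-g(1)\ge(F-1)/(2F)\ge1/4$. ∎

## IV. Multiple Node Attack Strategies

The proof of Theorem 1 uses $V$ only as a finite set of actions. Suppose that $J$ coordinated attackers choose nodes from sets $V_1,\dots,V_J$, and that each joint action returns independent rewards from a fixed distribution on $[0,1]$. Run Algorithm 1 on the $M=\prod_j|V_j|$ joint actions, and define the gaps over these actions. For $A>2/\Delta_{\min}^2$, Theorem 1 gives

$$
R(T)\le M\Delta_{\max}\left(A\log T+1+\sum_{t=1}^{\infty}t^{-A\Delta_{\min}^2/2}\right),
$$

which implies the multiple-attacker bound [1, (15)]. We do not treat attackers that learn without coordination.

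## V. Conclusions

For independent rewards in $[0,1]$, the regret bound of the slotted explore-exploit algorithm follows from counting the exploration phases and estimating one product. Independence gives the expectation of the product, and AM-GM bounds it from below whenever an inferior node is chosen. The same proof covers coordinated attackers. Under the feedback model of [1], hiding the center of a star shows that a learning cost linear in the number of nodes is unavoidable in the worst case.
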